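\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{sproof}{\noindent\emph{Sketch of proof:}}{\qed\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}

\begin{document}
\title{Cache-Aided Coding with Perfect Privacy: One More Key Bit Gives the Optimal Length within a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossless delivery of files to cache-aided users when the transmitted codeword must be independent of a private attribute $X$ that is correlated with the files. All alphabets are finite. The server knows $X$, may randomize, and shares with the users a uniform key taking $T$ values. Existing general schemes take $T=|\mathcal X|$ and spend $\log|\mathcal X|$ bits on an encryption of $X$. We show that one more key bit removes this overhead. For every source, every cache placement and every $T\ge2|\mathcal X|$, we determine the optimal average length within an absolute constant (460 bits, not optimized). The matching lower bound holds for keys of any size and is given by linear programs, which can be exponentially large. For every $T\ge|\mathcal X|$, a simpler greedy code is within $\log\frac{T}{T-|\mathcal X|+1}+8$ bits of the bound, provided some user cannot guess its file from its cache with probability above $1/(T-|\mathcal X|+1)$. The logarithmic term is necessary in the worst case. Finally, with $T=2|\mathcal X|$, a Maddah-Ali--Niesen response of at least $\log|\mathcal X|$ bits can be made perfectly private at a cost of at most three bits.
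\end{abstract}

\section{Introduction}
We consider the model of Zamani and Skoglund \cite{ZS}. A server stores $N$ files of $F$ bits and is linked to $K$ users, each with a cache of $MF$ bits. As in \cite{MN}, the caches are filled before the demands are known, and one broadcast then serves all demands. The files are correlated with a private attribute $X$. An adversary hears the broadcast, but sees neither the caches nor the key that the server shares with the users. The task is to minimize the average length of the broadcast, subject to zero-error decoding and exact independence from $X$. This differs from hiding files or demands from the users themselves \cite{RPKP,FLK}.

The single-user problem goes back to Shkel, Blum and Poor \cite{SBP}; see also \cite{SP}. Their two-part code sends $X$ under a one-time pad. It then sends a variable that is independent of $X$ and, together with $X$, determines the message. This code was refined in \cite{zero}, and extended to positive leakage in \cite{nonzero} and to sequential encoders in \cite{seq}. In \cite{ZS,ZS2} it is applied to the response $\mathcal C'$ of \cite{MN}. The main bound of \cite{ZS} is about $H(Q^*)+2.22+\lceil\log|\mathcal X|\rceil$, where $H(Q^*)$ is a lower bound on the entropy of a coupling of the laws $P_{\mathcal C'|X=x}$.

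The second part of a two-part code is now well understood. The greedy coupling of \cite{KDVH} is within a constant of the minimum entropy \cite{C22,CKQGK}, and the minimum can be approximated to any fixed accuracy in polynomial time \cite{Wang}. These results do not affect the first part. Even with an optimal coupling, a two-part code can be about $\log|\mathcal X|$ bits longer than a code whose key is one bit longer (Example~\ref{ex}). Moreover, a code built on $\mathcal C'$ need not be close to the optimum of the caching problem.

Our codes do not send $X$. They publish a list of possible responses, independent of $X$, and encrypt a position in the list. Write $m=|\mathcal X|$ and $s=T-m+1$. The contributions are as follows.

\noindent\textbf{(i)} In Section~\ref{first}, we give a greedy list code for every $T\ge m$. Its bound has the overhead $\log(T/s)$ in place of $\log m$. At $T=m\ge3$ it gives a strictly smaller bound than the one just quoted. We also prove a lower bound $\Lambda$ that holds for every key size.

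\noindent\textbf{(ii)} In Section~\ref{second}, we prove the main result: for $T\ge2m$, the optimal length lies in $[\Lambda,\Lambda+460]$ for every source, placement and demand.

\noindent\textbf{(iii)} In Section~\ref{special}, we treat codes that convey a given response which determines $X$. Among these, the greedy code is within five bits of optimal for each $m\le T\le2m$.

\noindent\textbf{(iv)} In Section~\ref{app}, we apply the results to the scheme of \cite{MN}, and show that the key size $2m$ in (ii) cannot be lowered to $(1+o(1))m$.

Sections~\ref{model} and~\ref{prelim} give the model and the tools, and Section~\ref{concl} concludes.

\section{System Model and Problem Formulation}\label{model}
Logarithms are in base two. The database $Y=(Y_1,\dots,Y_N)$ and the attribute $X$ have an arbitrary joint law on finite alphabets $\mathcal Y$ and $\mathcal X$, with $P_X>0$. Let $p_x=P_{Y|X=x}$, let $\E_x$ denote expectation under $p_x$, and let $\mathcal P$ be the convex hull of the $p_x$. The key $W$ is uniform on $\{0,\dots,T-1\}$ and independent of $(X,Y)$. For a nonnegative vector $\mu$, we write $|\mu|$ for the sum of its entries.

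A placement $\theta$ gives user $i$ the content $Z_i=\theta_i(Y)$, of at most $MF$ bits. For each demand $d\in[N]^K$, which the users know, the server has a prefix-free set of binary codewords. It selects a codeword $C$, of length $\ell$, using $(X,Y,W)$ and local randomness. We require that $I(C;X)=0$, and that every user $i$ recover $Y_{d_i}$ from $(C,W,Z_i)$ with probability one. Let $L_{\theta,d}(T)$ be the infimum of $\max_w\E[\ell\mid W=w]$ over such codes. The quantity of interest is
\begin{equation}
\LL(P_{XY},T)=\min_\theta\max_d L_{\theta,d}(T).
\end{equation}

\begin{remark}
The notation for the encoder in \cite{ZS} suppresses $X$ and the local randomness. The codes constructed there use both, as do ours.
\end{remark}

Fix $\theta$ and $d$. Call $I\subseteq\mathcal Y$ \emph{servable} if, on $I$, the file $y_{d_i}$ is a function of $\theta_i(y)$ for every $i$. These are the independent sets of a confusion graph \cite{Wits}, and they include all singletons. A code is lossless exactly when every pair $(c,w)$ determines a servable set $I_{c,w}$ such that $Y\in I_{C,W}$ almost surely.

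We also consider codes that convey a prescribed response $V=V(Y)\in\mathcal V$, meaning that $V$ is a function of $(C,W)$. Their optimal length is denoted by $L_V(T)$. This is the same problem with $Y$ replaced by $V$, $p_x$ by $P_{V|X=x}$, and the servable sets by singletons. We make these replacements whenever we discuss $L_V$. For $N=K=1$ and $M=0$ we have $\LL=L_Y$, which is the problem of \cite{SBP}.

\section{Preliminaries and Background}\label{prelim}
Suppose that $t=KM/N$ is an integer and $\binom Kt$ divides $F$. The scheme of \cite{MN} serves each demand $d$ by a response $\mathcal C'_d$ of $F\frac{K-t}{t+1}$ bits. Hence
\begin{equation}\label{sep}
\LL(P_{XY},T)\le\max_d L_{\mathcal C'_d}(T).
\end{equation}

For a distribution $P$, let $P^\downarrow(n)$ be the sum of its $n$ largest masses. The \emph{meet} of a compact family of distributions is the distribution whose function $P^\downarrow$ is the pointwise minimum over the family \cite{CGV}. For a response $V$, let $R_0$ be the meet of the $p_x$, and let $R$ be the meet of their convex hull $\mathcal P$. Let $R^{(s)}$ be obtained from $R$, padded with zeros if needed, by replacing its $s$ largest masses by their average. The distribution $Q^*$ of \cite[Lemma 3]{SY} satisfies $H(R_0)\le H(Q^*)$ \cite[Theorem 2]{SY}. The result that we improve is the following.

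\begin{theorem}[{\cite[Theorem 5]{ZS}}]\label{old}
For $V=\mathcal C'_d$ and $m\ge3$,
\[
L_V(m)\le H(Q^*)+\tfrac{1+\log e}{2}+1+\lceil\log m\rceil .
\]
For $m=2$, $L_V(2)\le H(Q^*)+\frac{\log e}{e}+2$.
\end{theorem}

For $\tau>0$ put
\begin{equation}\label{psiP}
\psi_P(\tau)=\sum_v\min\{P(v),\tau\}=\min_{n=0,1,\dots}\{n\tau+1-P^\downarrow(n)\}.
\end{equation}
Termwise integration gives
\begin{equation}\label{ent}
H(P)=\int_0^\infty\psi_P(2^{-u})\,du-\log e .
\end{equation}
We use five lemmas. Lemma~\ref{self} is quoted, and the others are proved in Appendix~A.

\begin{lemma}\label{sum}
For $\gamma\ge1$, $\sum_{j\ge0}\psi_P(\gamma2^{-j})\le H(P)+\log\gamma+2$.
\end{lemma}

The next lemma is the usual rounding of a vertex of a polytope.

\begin{lemma}\label{vertex}
Let $\mu_1,\dots,\mu_m$ be measures on $\mathcal V$, let $s\ge1$ be an integer, and let $a\in[0,1]^{\mathcal V}$ satisfy $|a|\le s$. Some set $S$ of at most $s+m-1$ symbols has $\mu_x(S)\ge\mu_x\cdot a$ for all $x$.
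\end{lemma}

\begin{lemma}[Self-bounding functions {\cite[Chapters 3 and 6]{BLM}}]\label{self}
Let $\Phi\ge0$ be a function of independent variables, and let $\Phi_i$ be a function of all but the $i$th. Suppose that $0\le\Phi-\Phi_i\le\delta$ and $\sum_i(\Phi-\Phi_i)\le\Phi$. Then $\operatorname{Var}\Phi\le\delta\,\E\Phi$, and for $\eta>0$,
\[
\PP(\Phi\le\E\Phi-\eta)\le\exp\bigl(-\eta^2/(2\delta\,\E\Phi)\bigr).
\]
\end{lemma}

Servable sets can overlap, so Lemma~\ref{vertex} does not apply to them. We instead sample and then repair greedily, a method used for covering problems in \cite{CQZ,BCK}.

\begin{lemma}\label{repair}
Let $\mu_1,\dots,\mu_m$ be measures on $\mathcal Y$, and let $I_1,\dots,I_s$ be independent random servable sets. There are at most $s+m-1$ servable sets whose union has $\mu_x$-mass at least $\frac14\E\mu_x(I_1\cup\dots\cup I_s)$ for all $x$.
\end{lemma}

The last lemma is Walker's alias method \cite{Walker}.

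\begin{lemma}\label{alias}
Let $g(1),\dots,g(n)\ge0$ have average $\bar g$. There is a nonnegative $n\times n$ matrix $A$, with row sums one and at most two nonzero entries in each column, such that $\sum_\sigma A(\sigma,e)g(\sigma)=\bar g$ for every column $e$.
\end{lemma}

\section{Main Results}
For a placement $\theta$ and a demand $d$, define
\begin{align}
\psi(\tau)&=\max\bigl\{|\mu|:\ 0\le\mu\le p\text{ for some }p\in\mathcal P,\ \ \mu(I)\le\tau\text{ for all servable }I\bigr\},\label{primal}\\
\Lambda=\Lambda_{\theta,d}&=\sum_{j\ge0}\psi(2^{-j})-2 .
\end{align}
Thus $\psi(\tau)$ is the largest mass, under any prior on $X$, of which no single response serves more than $\tau$. For weights $b_I\ge0$ on the servable sets, put $a_b(y)=\min\{1,\sum_{I\ni y}b_I\}$. Linear programming duality, applied to the constraints $\mu(I)\le\tau$, gives
\begin{equation}\label{dual}
\psi(\tau)=\min_{b\ge0}\Bigl\{\tau|b|+\max_x\E_x[1-a_b(Y)]\Bigr\}.
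\end{equation}

\subsection{First design based on greedy lists}\label{first}
Let $T\ge m$. A \emph{list} $S$ consists of at most $T$ servable sets, and $\mu(S)$ denotes the mass of their union. Start with $\mu_x=p_x$ and repeat the following step while mass remains. At step $u$, choose a list $S_u$ that maximizes the \emph{weight} $q_u=\min_x\mu_x(S_u)$, and subtract from each $\mu_x$ the measure
\[
\mu_{x,u}=q_u\,\mu_x(\,\cdot\mid S_u).
\]
The remaining measures always have equal mass. A list can contain one singleton for each $x$, so $q_u>0$. Each step sets a positive entry of some $\mu_x$ to zero, so the procedure ends. The weights are nonincreasing. This extends the greedy coupling of \cite{KDVH}, which takes one symbol for each $x$.

Given $(x,y)$, the server draws $U=u$ with probability proportional to $\mu_{x,u}(y)$. Then $\PP(U=u\mid X=x)=q_u$ for every $x$. It finds a set of $S_U$ that contains $y$, and adds $W$ to the position of that set modulo $T$. The result is uniform given $(X,Y,U)$. The server sends $U$ and this result together, in a codeword of length $\lceil\log(T/q_U)\rceil$. These lengths satisfy Kraft's inequality. The code is lossless and private, and its length is independent of $W$.

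\begin{theorem}\label{greedy}
Let $T\ge m$ and $s=T-m+1$. For every response $V$,
\begin{equation}\label{upV}
L_V(T)\le\min\Bigl\{H(R_0)+\log T,\ \ H(R^{(s)})+\log\frac Ts\Bigr\}+2 .
\end{equation}
For every placement and demand,
\begin{equation}\label{upG}
L_{\theta,d}(T)\le\Lambda+\log\frac Ts+\Delta+8,\qquad
\Delta=\sum_{j\ge0:\,2^j<s}\bigl(1-\psi(2^{-j})\bigr).
\end{equation}
Moreover, $\Delta=0$ if some user cannot guess its requested file from its cache with probability above $1/s$.
\end{theorem}

\begin{sproof}
The full proof is in Appendix~A. While much mass remains, duality gives a fractional list of size $s$ that is heavy for every $x$. Lemmas~\ref{vertex} and~\ref{repair} turn it into a list with at most $m-1$ further entries. Hence little mass is left to lists of small weight.
\end{sproof}

\begin{remark}
At $T=m\ge3$, the first term of \eqref{upV} is strictly below the bound of Theorem~\ref{old}, since $H(R_0)\le H(Q^*)$ and $\log e>1$. We do not claim this for $m=2$. That term uses the remaining-mass argument of \cite{C22,CKQGK}. The unbounded gain comes from the second term, because $\log(T/s)<1$ once $T\ge2m$.
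\end{remark}

We turn to lower bounds.

\begin{theorem}\label{conv}
For every $T\ge1$, every placement and demand, and every response $V$,
\begin{equation}\label{low}
L_{\theta,d}(T)\ge\Lambda_{\theta,d},\qquad L_V(T)\ge H(R).
\end{equation}
If $X$ is a function of $V$ and $T\ge m$, then also
\begin{equation}\label{lowkey}
L_V(T)\ge\max_xH(V\mid X=x)+\log\frac{T}{T-m+1}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

\begin{remark}
The bound $H(R)$ is at least $\max_{p\in\mathcal P}H(p)$. It therefore implies the bounds $\max_xH(V\mid X=x)$ and, when $X$ is a function of $V$, $\log m$ from \cite[Theorem 9]{SBP}. We do not compare with the bound $L_1$ of \cite[Theorem 4]{ZS}. As printed, it has no term for the caches and fails for $M=N$.
\end{remark}

\subsection{Second design based on tables selected by the key}\label{second}
The first design always sends at least $\log T$ bits, and the term $\Delta$ can be as large as about $\log s$. The second design removes this term for all sources.

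\begin{theorem}\label{main}
For every finite source $P_{XY}$, every placement and demand, and every $T\ge2m$,
\[
\Lambda_{\theta,d}\le L_{\theta,d}(T)\le\Lambda_{\theta,d}+460 .
\]
Consequently, with $\Lambda^*=\min_\theta\max_d\Lambda_{\theta,d}$,
\begin{equation}
\Lambda^*\le\inf_{T'\ge1}\LL(P_{XY},T')\le\LL(P_{XY},T)\le\Lambda^*+460 .
\end{equation}
Likewise, $H(R)\le L_V(T)\le H(R)+460$ for every response $V$ and every $T\ge2m$.
\end{theorem}

\begin{sproof}
The full proof is in Appendix~A. Long codewords come from greedy lists. For short codewords, we replace each optimizer of \eqref{dual} by a small number of tables of servable sets. One part of the key selects tables, and the rest encrypts a position in a table. Some keys could select better tables than others, but the length constraint must hold for each key. Lemma~\ref{alias} makes the mean length exactly the same for all of them.
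\end{sproof}

\begin{remark}
The constant does not depend on $N$, $K$, $M$, $F$, $m$ or the source. Under the guessing condition of Theorem~\ref{greedy}, the gap at $T=2m$ is at most nine bits. The programs \eqref{primal} can be exponentially large, and Theorem~\ref{main} does not identify the best placement.
\end{remark}

\subsection{A special case: the response determines the attribute}\label{special}
When $X$ is a function of $V$, no code conveying $V$ exists for $T<m$ \cite[Theorem 9]{SBP}. Theorem~\ref{main} covers $T\ge2m$. The next result covers the key sizes in between.

\begin{theorem}\label{det}
Let $X$ be a function of $V$, and let $m\le T\le2m$. The greedy list code has average length at most $L_V(T)+5$. For $T=m$, its average length is at most $L_V(m)+2$.
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

\section{Application: Private Delivery of the Maddah-Ali--Niesen Response}\label{app}
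We have $H(R^{(s)})\le\log\max\{|\mathcal V|,s\}$. Taking $T=2m$ in \eqref{sep} and \eqref{upV} gives the following.

\begin{corollary}\label{cor}
Let $t=KM/N$ be an integer, and let $\binom Kt$ divide $F$. For every $P_{XY}$,
\[
\LL(P_{XY},2m)\le\max\Bigl\{F\,\frac{K-t}{t+1},\ \log m\Bigr\}+3 .
\]
\end{corollary}

\begin{example}\label{ex}
Let $N=K=2$, $M=1$ and $F=2n$, with independent uniform files. The response $V$ to the demand $(1,2)$ is uniform on $2^n$ values, which we number from $1$. Let $X=\min\{V,m\}$, where $2\le m\le2^{n-1}$. Then $H(V\mid X=m)\ge n-1$. For $m\le T\le2m$, the bounds \eqref{lowkey} and \eqref{upV} give
\begin{equation}\label{trade}
n-1\le L_V(T)-\log\frac{T}{T-m+1}\le n+2 .
\end{equation}
Every two-part code for $V$ thus needs at least $n-1+\log m$ bits, whatever coupling it uses. With one more key bit, Corollary~\ref{cor} serves every demand with $n+3$ bits. For even $n$ and $m=2^{n/2}$, this saves about a third of the length with $n/2+1$ key bits. A one-time pad on $V$ would need $n$ key bits.

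Now take this $V$ as the only file of a single user without a cache. Then $\psi(\tau)=\min\{1,2^n\tau\}$, so $\Lambda=n$ and $\Delta=0$. By \eqref{trade}, the term $\log(T/s)$ in \eqref{upG} is necessary. In particular, Theorem~\ref{main} fails with any absolute constant if $2m$ is replaced by $(1+o(1))m$.
\end{example}

\section{Conclusion}\label{concl}
A key with $2|\mathcal X|$ values achieves, within an absolute constant, the shortest perfectly private delivery possible with any key. This holds for all finite sources and all placements, and it fails for a key with $|\mathcal X|$ values. For key sizes in between, we found the worst-case overhead when $\Delta=0$, and a nearly optimal code for conveying a response that determines $X$. A constant-gap characterization for every source in that range remains open, as does the best constant in Theorem~\ref{main}.

\section*{Appendix A}

\subsection*{Proof of Lemma~\ref{sum}:}
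For a mass $p>0$, write $\lceil\log(\gamma/p)\rceil=\log(\gamma/p)+u$ with $0\le u<1$. Then
\[
\sum_{j\ge0}\min\{p,\gamma2^{-j}\}=p\bigl(\log(\gamma/p)+u+2^{1-u}\bigr).
\]
By convexity, $u+2^{1-u}\le2$. Sum over the masses.\qed

\subsection*{Proof of Lemma~\ref{vertex}:}
Take a vertex $a'$ that minimizes $|a'|$ on $\{a'\in[0,1]^{\mathcal V}:\mu_x\cdot a'=\mu_x\cdot a\text{ for all }x\}$. Then $|a'|\le s$, and at most $m$ coordinates are fractional. If none is fractional, the support has at most $s$ elements. Otherwise at most $s-1$ coordinates equal one. In both cases the support is the required set.\qed

\subsection*{Proof of Lemma~\ref{repair}:}
Fix $x$, write $\mu=\mu_x$, and let $f=\E\mu(\bigcup_iI_i)$. If $f=0$, no repair is needed for $x$. Otherwise choose servable sets greedily, each covering the most new mass, until their union has mass at least $f/4$. Let $k$ be the number chosen. We claim that
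\begin{equation}\label{fail}
\PP\Bigl(\mu\bigl(\textstyle\bigcup_iI_i\bigr)<f/4\Bigr)<1/k .
\end{equation}
For $k=1$ this holds because the mean is $f$. For $k\ge2$, let $A$ be the union of the first $k-1$ greedy sets, so that $\mu(A)<f/4$. The greedy gains are nonincreasing. Hence every servable $I$ has $\mu(I\setminus A)\le\delta:=f/(4(k-1))$.

Let $\Phi=\mu(\bigcup_iI_i\setminus A)$ and $\bar\Phi=\E\Phi\ge3f/4$. Deleting $I_i$ lowers $\Phi$ by the mass outside $A$ that only $I_i$ covers. So Lemma~\ref{self} applies, and $\operatorname{Var}\Phi\le\delta\bar\Phi\le\bar\Phi^2/(3(k-1))$. Cantelli's inequality gives
\[
\PP(\Phi\le\bar\Phi/3)\le\frac1{1+\frac43(k-1)}<\frac1k ,
\]
which proves \eqref{fail}.

Whenever the event in \eqref{fail} occurs, add the $k$ greedy sets of $x$ to the sample. The expected number of sets added over all $x$ is less than $m$. So some outcome adds at most $m-1$.\qed

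\subsection*{Proof of Lemma~\ref{alias}:}
Regard row $\sigma$ as one divisible item of weight $g(\sigma)$. Choose an item of weight at most $\bar g$ and another of weight at least $\bar g$. Fill one column with all of the first item and enough of the second to reach weight $\bar g$. The $n-1$ remaining items, including the rest of the second, have average weight $\bar g$. Continue, and put the last item in the last column. Let $A(\sigma,e)$ be the fraction of item $\sigma$ placed in column $e$.\qed

\subsection*{Proof of Theorem~\ref{greedy}:}
Let $\rho(\lambda)$ be the total weight of the chosen lists with $q_u<\lambda$. It equals the mass that remains when, for the first time, every list has weight below $\lambda$. In each estimate below, $\mu_x$ denotes the measure remaining at that time. The average length is
\begin{equation}\label{len}
\E\ell=\sum_{j\ge0}\PP(\ell>j)=\sum_{j\ge0}\rho(T2^{-j}).
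\end{equation}

Consider first a response $V$. Some $\mu_x$ has all its masses below $\lambda$, since otherwise $m$ symbols would form a list of weight at least $\lambda$. With \eqref{psiP}, this gives
\begin{equation}\label{rho0}
\rho(\lambda)\le\max_x\psi_{p_x}(\lambda)\le\psi_{R_0}(\lambda).
\end{equation}
Now fix an integer $n\ge s$. By the minimax theorem, some $a\in[0,1]^{\mathcal V}$ with $|a|\le n$ has $p_x\cdot a\ge R^\downarrow(n)$ for all $x$. Since $\mu_x\le p_x$, we get $\mu_x\cdot a\ge\rho(\lambda)-1+R^\downarrow(n)$. Lemma~\ref{vertex}, applied to $(s/n)a$, gives a list whose weight is at least $s/n$ times this quantity. Hence
\[
\rho(\lambda)\le n\lambda/s+1-R^\downarrow(n)\qquad(n\ge s).
\]
Also $\rho(\lambda)\le1$. The function $(R^{(s)})^\downarrow$ is linear on $\{0,\dots,s\}$ and equals $R^\downarrow$ from $s$ on. So \eqref{psiP} gives $\rho(\lambda)\le\psi_{R^{(s)}}(\lambda/s)$. Inserting this bound or \eqref{rho0} into \eqref{len}, and using Lemma~\ref{sum}, proves \eqref{upV}.

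For general servable sets, we show that
\begin{equation}\label{rhoG}
\rho(s\tau/8)\le\psi(\tau)+s\tau .
\end{equation}
Suppose that the remaining mass exceeds the right side. Let $b$ attain \eqref{dual}, and put $n=|b|$. Then $\mu_x\cdot a_b>(n+s)\tau$ for all $x$, and so $n>0$. Draw $s$ sets independently from $b/n$. Since $1-e^{-u}\ge\frac12\min\{1,u\}$, they cover $y$ with probability at least $\frac12\min\{1,s/n\}a_b(y)$. Their union therefore has expected $\mu_x$-mass at least $s\tau/2$. Lemma~\ref{repair} gives a list of weight at least $s\tau/8$, a contradiction. Note that this proves \eqref{rhoG} for any initial measures $\mu_x\le p_x$ of equal mass.

Put $J=\max\{0,\lceil\log(s/(8q_U))\rceil\}$. Then $\ell\le J+\log(T/s)+4$, and
\[
\E J\le\sum_{j\ge0}\min\{1,\psi(2^{-j})+s2^{-j}\}\le(\Lambda+2)+\Delta+2 .
\]
This proves \eqref{upG}.

Finally, a servable set gives each user a rule for guessing its file from its cache, and the rule is correct on that set. Under the guessing condition, $P_Y(I)\le1/s$ for all servable $I$. Taking $\mu=P_Y$ in \eqref{primal} gives $\psi(\tau)=1$ for $\tau\ge1/s$, so $\Delta=0$.\qed

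\subsection*{Proof of Theorem~\ref{conv}:}
Take any lossless private code, and let $Q$ be the law of $C$. The code is prefix-free, so $\max_w\E[\ell\mid W=w]\ge H(Q)$.

Let $0\le\mu\le p=\sum_x\pi(x)p_x$. Run the same encoder with the prior $\pi$ on $X$. The code remains lossless, and by privacy $C$ still has law $Q$. Mark the outcome with probability $\mu(Y)/p(Y)$. Splitting the marked event according to whether $C$ lies in a set $B$ of codewords gives
\begin{equation}\label{mark}
|\mu|\le Q(B^c)+\frac1T\sum_w\mu\Bigl(\bigcup_{c\in B}I_{c,w}\Bigr).
\end{equation}

Take $\mu$ optimal in \eqref{primal} and $B=\{c:Q(c)>\tau\}$. Then \eqref{mark} gives $\psi(\tau)\le\psi_Q(\tau)$, and Lemma~\ref{sum} gives $\Lambda\le H(Q)$.

For a code conveying $V$, take $\mu=p$. Then \eqref{mark} gives $Q(B)\le p^\downarrow(|B|)$ for all $p\in\mathcal P$. Thus $Q^\downarrow\le R^\downarrow$, and $H(Q)\ge H(R)$ by \eqref{psiP} and \eqref{ent}.

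Now let $X$ be a function of $V$, so that the $p_x$ have disjoint supports. For $Q(c)>0$, let $t_x(c)$ be the number of keys under which $c$ decodes into the support of $p_x$. Since $Q(c)=\PP(C=c\mid X=x)$,
\begin{equation}\label{tx}
Q(c)\le t_x(c)/T,\qquad t_x(c)\ge1,\qquad\sum_xt_x(c)\le T .
\end{equation}
Hence $t_x(c)\le s$. Given $X=x$ and $C$, the key has at most $s$ possible values, and it determines $V$. Therefore
\[
H(Q)\ge I(C;V,W\mid X=x)\ge H(V\mid X=x)+\log T-\log s ,
\]
which is \eqref{lowkey}.\qed

\subsection*{Proof of Theorem~\ref{main}:}
The lower bounds are those of Theorem~\ref{conv}. The construction below also applies to $L_V$. In that case $\psi=\max_{p\in\mathcal P}\psi_p\le\psi_R$, so $\Lambda\le H(R)$ by Lemma~\ref{sum}. It remains to construct the code.

It is enough to achieve $\Lambda+458$ when $2m\le T<4m$. Indeed, a larger key set splits into classes of size $2m$ and one last class with size in $[2m,4m)$. The server sends one bit saying whether $W$ is in the last class, and then uses the position of $W$ in its class as the key. The class is independent of $(X,Y)$, so privacy is kept.

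So let $2m\le T<4m$. If $m<2^{10}$, then $\Delta\le12$, and \eqref{upG} gives $\Lambda+21$. Assume $m\ge2^{10}$, and put
\[
h=\lfloor\log m\rfloor-9,\qquad k_j=\lfloor\sqrt{h-j}\rfloor\quad(0\le j<h).
\]

\emph{Step 1: Tables.}
For each $0\le j<h$ we construct $2^{k_j}$ tables, each containing $\nu_j$ servable sets. Let $\beta_j(y)$ be the minimum of $1$ and twice the fraction of these tables that cover $y$. We shall obtain
\begin{equation}\label{tables}
\sum_{j<h}\nu_j2^{-j}\le5,\qquad
\max_x\E_x[1-\beta_j(Y)]\le\psi(2^{-j})+\epsilon_j,\qquad
\sum_{j<h}\epsilon_j<427 .
\end{equation}

Let $b_j$ attain \eqref{dual} at $\tau=2^{-j}$, and put $n_j=|b_j|$ and $a_j=a_{b_j}$. Using $b_j$ at $\tau=2^{-j-1}$ gives $n_j2^{-j-1}\le\psi(2^{-j})-\psi(2^{-j-1})$. Hence $\sum_jn_j2^{-j}\le2$.

Fix $j$ and write $k=k_j$. Fill each table with $\lceil n_j\rceil$ independent samples from $b_j/n_j$; the tables are empty if $n_j=0$. Each table covers $y$ with probability at least $a_j(y)/2$. The fraction of tables covering $y$ has standard deviation at most $2^{-k/2-1}$. Thus $\E\beta_j(y)\ge a_j(y)-2^{-k/2}$.

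For each $x$ and $l\ge0$, let $A_{x,l}$ be the union of the first $l$ servable sets chosen greedily for $p_x$. Every servable $I$ has $p_x(I\setminus A_{x,l})\le1/(l+1)$. Define
\[
\Phi_{x,l}=p_x(A_{x,l})+\sum_{y\notin A_{x,l}}p_x(y)\beta_j(y)\le1 .
\]
Deleting one sample lowers $\Phi_{x,l}$ by at most $2^{1-k}/(l+1)$. If $y$ is covered by $c$ tables, then at most $c$ single deletions lower this count, each by one. Also, $\beta_j(y)$ is a concave function of $c$ that vanishes at zero. So the decrements sum to at most $\Phi_{x,l}$, and Lemma~\ref{self} applies. With
\[
\gamma_j=2(h-j)+10,\qquad\epsilon_j=(1+2\sqrt{\gamma_j})\,2^{-k/2},
\]
it gives
\[
\PP\bigl(\Phi_{x,l}<\E_xa_j(Y)-\epsilon_j\bigr)\le e^{-\gamma_j(l+1)} .
\]
Let $l_x$ be the first $l$ for which this event does not occur. Then $\E l_x\le1/(e^{\gamma_j}-1)\le2^{-\gamma_j}$. Fix an outcome with $\sum_xl_x\le m2^{-\gamma_j}\le2^{2j-h}$. For every $x$, add its first $l_x$ greedy sets to every table.

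Now $\E_x\beta_j(Y)\ge\E_xa_j(Y)-\epsilon_j$ for all $x$, which gives the second claim in \eqref{tables}. The first follows from $\nu_j\le n_j+1+2^{2j-h}$. For the third, at most $2k+1$ indices have $k_j=k$. They satisfy $\gamma_j\le2k^2+4k+10$, and hence $2\sqrt{\gamma_j}\le3k+5$. Therefore
\[
\sum_j\epsilon_j\le\sum_{k\ge1}(2k+1)(3k+6)2^{-k/2}<427 .
\]

\emph{Step 2: Levels.}
If some table covers $y$, let $f(y)$ be the least index $j$ of such a table. Call $k=k_{f(y)}$ the \emph{type} of $y$. When $Y$ has type $k$, the server makes independent draws $\sigma_1,\dots,\sigma_{k-1}$. Each is blank with probability $1/2$, and is otherwise uniform on $\{0,\dots,2^k-1\}$. We call this the \emph{reference law}. Steps 4 and 5 will produce it from the key.

For each $f(y)\le j<h$, a nonblank $\sigma_t$ selects table number $\sigma_t\bmod2^{k_j}$ of index $j$. This choice is uniform because $k_j\le k$. Define the \emph{level}
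\[
r=\min\bigl(\{f(y)+k\}\cup\{j+t:\text{the table of index $j$ selected by $\sigma_t$ covers }y\}\bigr).
\]
Since $h-f(y)\ge k^2$,
\begin{equation}\label{room}
r\le h-k(k-1).
\end{equation}
If no table covers $y$, then $y$ has no type, and we set $r=h+1$.

Put $\beta_j=0$ for $j<0$. For $0\le l<h$ and every integer $t\ge1$,
\begin{equation}\label{tail}
\PP(r>l\mid Y=y)\le\exp(-t\beta_{l-t}(y)/4).
\end{equation}
To see this, assume $\beta_{l-t}(y)>0$, so that $f(y)\le l-t$. If $t\ge k$, then $r\le l$ surely. Otherwise each of the first $t$ draws covers $y$ at index $l-t$ with probability at least $\beta_{l-t}(y)/4$, and any such draw gives $r\le l$.

Let $\Gamma$ have density $ue^{-u}$ on $(0,\infty)$, and let $\xi=\lceil4\Gamma\rceil$. Then $\E\xi\le9$, and $e^{-z}=\E(1-z/\Gamma)^+$ for all $z\ge0$. With $z=\max_tt\beta_{l-t}(y)/4$, inequality \eqref{tail} gives
\[
\PP(r>l\mid Y=y)\le e^{-z}\le\E(1-4z/\xi)^+\le\E[1-\beta_{l-\xi}(y)].
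\]
Average over $p_x$, maximize over $x$, and sum over $l$. At most $\xi$ of the indices $l-\xi$ are negative, so \eqref{tables} yields
\begin{equation}\label{short}
\sum_{l=0}^{h-1}\max_x\PP(r>l\mid X=x)\le\sum_{j=0}^{h-1}\psi(2^{-j})+436 .
\end{equation}

\emph{Step 3: The public variable and the length.}
Let $J_0\in\{0,\dots,h+1\}$ have the tails $\PP(J_0>l)=\max_x\PP(r>l\mid X=x)$. The server generates $J_0\ge r$ from $(X,r)$ by the quantile coupling. Then $J_0$ is independent of $X$. For each $x$, its conditional law is stochastically nondecreasing in $r$.

If $J_0\le h$, let the public variable $U$ be the number $J_0$, and put $J=J_0$. For the remaining case, the measures
\[
\mu_x(y)=\PP(Y=y,\ J_0=h+1\mid X=x)\le p_x(y)
\]
have equal mass. Run the greedy procedure on them with lists of size $T_1=s_1+m-1$, where $s_1=\lceil m/2\rceil$. If $J_0=h+1$, draw the list $U$ from $(X,Y)$ as in Section~\ref{first}, and put $J=\lceil\log(T/q_U)\rceil-8>h$. The variable $U$ is independent of $X$.

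The codeword will have length $\ell=J+9$. For $j\ge h$, the event $J>j$ requires a list with $q_U<T2^{-j-8}\le s_12^{-j}/8$. By \eqref{rhoG} and $s_1\le2^{h+9}$,
\[
\sum_{j\ge h}\PP(J>j)\le\sum_{j\ge h}\bigl(\psi(2^{-j})+\min\{1,2^{h+9-j}\}\bigr)=\sum_{j\ge h}\psi(2^{-j})+11 .
\]
Together with \eqref{short}, this gives
\begin{equation}\label{total}
\E\ell\le9+(\Lambda+2)+436+11=\Lambda+458 .
\end{equation}
Also, $\E[\ell\mid X=x,Y=y,r]$ is nondecreasing in $r$, because list codewords are longer than all others.

\emph{Step 4: Producing the draws from a selector.}
Fix a type $k$. Let $\Psi(\sigma_1,\dots,\sigma_{k-1})$ be the expectation of $\ell\cdot\mathbf 1\{Y\text{ has type }k\}$ when the draws are fixed at the given values. Replacing a blank by a table number cannot increase $r$, so it cannot increase $\Psi$.

Let the \emph{selector} $e=(e_1,\dots,e_{k-1})$ be uniform on $\{0,\dots,2^k-1\}^{k-1}$. Given $e$, the server draws the $\sigma_t$ independently from laws $\pi_t(\cdot\mid e_1,\dots,e_t)$, which we define in order of $t$. Fix $e_1,\dots,e_{t-1}$. Let $\Psi_t(\sigma)$ be the mean of $\Psi$ when the earlier draws follow the laws already defined, $\sigma_t=\sigma$, and the later draws follow the reference law. Apply Lemma~\ref{alias} to the $2^k$ numbers
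\[
g(\sigma)=\Psi_t(\mathrm{blank})-\Psi_t(\sigma)\ge0 .
\]
Set $\pi_t(\sigma\mid e_1,\dots,e_t)=A(\sigma,e_t)/2$, and give the remaining probability to the blank. This is possible because each column of $A$ sums to at most two. The construction has three properties.

(a) Given $e$, each draw has at most two possible nonblank values.

(b) Averaged over $e_t$, the law $\pi_t$ is the reference law, because the rows of $A$ sum to one. Averaging over $e_{k-1},\dots,e_1$ in this order shows that the draws jointly have the reference law.

(c) For every $e_t$, the mean of $\Psi_t$ under $\pi_t$ is $\Psi_t(\mathrm{blank})-\bar g/2$. This is also its mean under the reference law. By induction on $t$, $\E[\Psi\mid e]$ equals the reference mean of $\Psi$ for every $e$.

\emph{Step 5: Splitting the key.}
Let $\zeta,\zeta'$ be independent local variables, uniform on $[0,1)$. Then $\omega=(W+\zeta)/T$ is uniform on $[0,1)$. When $Y$ has type $k$, put
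\[
D=2^{k(k-1)},\qquad B=\lfloor T/D\rfloor,\qquad
e=\lfloor BD\omega\rfloor\bmod D,\qquad
\omega'=\frac{\lfloor B\omega\rfloor+\zeta'}B .
\]
The digits of $e$ in base $2^k$ form the selector. Given $(X,Y)$, the variables $e$ and $\omega'$ are independent and uniform.

Since $BD\le T$, the key leaves at most two consecutive values for $\lfloor BD\omega\rfloor$. As $D$ is even or equal to one, the key and the parity of $e$ determine $e$. Moreover,
\begin{equation}\label{near}
-\frac1B<\omega'-\frac WT<\frac1B+\frac1T,\qquad\frac2B+\frac1T\le\frac{4D}T .
\end{equation}
The last inequality holds because $D\le2^h\le T/1024$.

\emph{Step 6: Labels and codewords.}
A \emph{label} consists of a type $k$, a bit for the parity of $e$, and one of the following.
\begin{itemize}
\item An index $j$ with $k_j=k$, a table number, and a position in that table. Its level is $j+k$.
\item An index $j$ with $k_j\in\{k-1,k\}$, a number $1\le t<k$, a bit choosing between the two values of $\sigma_t$ in (a), and a position in the selected table. Its level is $j+t$.
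\end{itemize}
We keep only labels of level at most $h-k(k-1)$. The set of labels does not depend on the key. If $Y$ has a type, then by the definition of $r$ and \eqref{room}, some label of level $r$ names, together with $W$, a servable set containing $Y$. The server picks such a label by a fixed rule from $Y$, $e$ and the draws. By \eqref{tables},
\begin{equation}\label{kraft}
\sum_{\text{labels}}2^{-\text{level}}\le2(1+4)\sum_j\nu_j2^{-j}\le50 .
\end{equation}

If $U$ is a number $J\le h$, let $G_U$ be twice the number of labels of level at most $J$. If $U$ is a list, let $G_U=T$. To each label of level at most $J$ we assign an open arc of the circle $\mathbb R/\mathbb Z$, of length $4D/T+1/G_U$, where $D$ corresponds to the type of the label. These arcs can be chosen disjoint. Indeed, $D\le2^{h-\text{level}}$, so for $J\le h$ their total length is at most $200\cdot2^h/T+1/2<1$. For a list, their total length is at most $250\cdot2^h/T<m/(2T)$. In that case we place them inside the arc from $(T_1-1)/T$ to $1$, which is longer than $m/(2T)$.

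If $Y$ has a type, the server computes
\[
c=\lfloor G_U(\omega'+\phi)\rfloor\bmod G_U ,
\]
where the offset $\phi$ depends only on $U$ and the label. By \eqref{near}, we can choose $\phi$ so that $c/G_U-W/T$ always lies in the arc of the label. If $Y$ has no type, then $U$ is a list. The server takes the position $i\in\{0,\dots,T_1-1\}$ of a set containing $Y$, and computes $c=(W+i)\bmod T$.

The codeword encodes $(U,c)$ in $J+9$ bits. A prefix-free code with these lengths exists. By \eqref{kraft}, the values $J\le h$ contribute at most $200/512$ to the Kraft sum, and the lists contribute at most $\sum_uq_u/2\le1/2$.

\emph{Step 7: Verification.}
Each user computes $c/G_U-W/T$ modulo one. This reveals either a list position or a label, and hence a servable set containing $Y$. So the code is lossless.

By (b), the triple $(X,Y,U)$ has the law of Step 3, so $U$ is independent of $X$. If $Y$ has a type, then $\omega'$ is uniform given $(X,Y,U)$ and the label. If $Y$ has no type, then $W$ is uniform given $(X,Y,U)$. In both cases $c$ is uniform on $G_U$ values given $(X,Y,U)$. Thus $I(C;X)=0$.

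Finally, conditioning on $W=w$ leaves the law of $(X,Y)$ unchanged. It affects the length only through the law of the selector of each type. By (c), this does not change the contribution of any type. Hence $\E[\ell\mid W=w]=\E\ell$ for every $w$, and \eqref{total} completes the proof.\qed

\subsection*{Proof of Theorem~\ref{det}:}
Take any private code conveying $V$ with key size $T$. Let $Q$ and $t_x(c)$ be as in \eqref{tx}, and let $\rho$ refer to the greedy code. Fix $j\ge0$ and put $\lambda=T2^{-j}$. We claim that
\begin{equation}\label{cmp}
\rho(\lambda)\le\psi_Q(2^{1-j})+\lambda .
\end{equation}
We may assume $\rho(\lambda)\ge\lambda$. Let $\mu_x$ be the measures remaining when every list first has weight below $\lambda$. Let $n_x$ be the least number of symbols with total $\mu_x$-mass at least $\lambda$. Then $\sum_xn_x>T\ge m$, so $\mathcal X_2=\{x:n_x\ge2\}$ is nonempty. By \eqref{tx}, every codeword with $Q(c)>0$ satisfies
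\[
\sum_{x\in\mathcal X_2}t_x(c)\le T-(m-|\mathcal X_2|)<\sum_{x\in\mathcal X_2}n_x\le2\sum_{x\in\mathcal X_2}(n_x-1).
\]
Let $B=\{c:Q(c)>2^{1-j}\}$. Then some $x\in\mathcal X_2$ has $\sum_{c\in B}t_x(c)\le2|B|(n_x-1)$. Any $n_x-1$ symbols have $\mu_x$-mass below $\lambda$, so $\mu_x(A)\le\lambda(1+|A|/(n_x-1))$ for every set $A$. Applying \eqref{mark} to $\mu_x$, and counting only symbols in the support of $p_x$, gives
\[
\rho(\lambda)\le Q(B^c)+\lambda+2|B|\lambda/T ,
\]
which is \eqref{cmp}.

By \eqref{tx}, $Q(c)\le1/m\le2/T$. So for $2^j\le T$ we have $\psi_Q(2^{1-j})=1$, and the term $\lambda$ in \eqref{cmp} can be dropped. The remaining terms $\lambda$ sum to at most two. By \eqref{len} and Lemma~\ref{sum}, the greedy code has
\[
\E\ell\le1+\sum_{j\ge0}\psi_Q(2^{-j})+2\le H(Q)+5 .
\]

If $T=m$, then $t_x(c)=1$. Apply \eqref{mark} with $\mu=\min\{p_x,\lambda\}$ and $B=\{c:Q(c)>\lambda/T\}$. This gives $\psi_{p_x}(\lambda)\le\psi_Q(\lambda/T)$. By \eqref{rho0}, \eqref{len} and Lemma~\ref{sum}, $\E\ell\le H(Q)+2$. In both cases $H(Q)$ is at most the average length of the competing code, and the theorem follows.\qed

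\end{document}
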